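# Exact Sharpness Minimization Generalizes Where SAM Overfits: Tight Risk Bounds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) aims to minimize the largest training loss in a ball of radius $r$, and it replaces the inner maximization by one normalized gradient step. We ask whether this replacement matters for generalization. We study realizable smooth convex problems, where both SAM and its exact counterpart, sharpness-aware gradient descent (SA-GD), are known to overfit at large step sizes. For step size $\eta$, $T$ iterations and $n\ge\eta T$ samples, we prove that the worst-case population risk is $\Theta(\frac1{\eta T}+r^2\eta T)$ for SAM and $\Theta(\frac1{\eta T}+r^2+r^2\eta^2T)$ for SA-GD. The difference is larger when the loss has a flat minimum of radius $r$. Then SA-GD with a small step size attains the optimal rate $O(1/n)$, while the worst-case risk of SAM is $\Omega(r)$ however small the step size and however large the sample. When the flat region has radius $2r$, we locate a step-size threshold of order $r^2$ for the consistency of SA-GD. The upper bounds come from a stability argument that compares values of the sharpness-aware objective. The lower bound for SAM holds for every sample, in dimension $O(n)$.

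## 1 Introduction

Flat minima are widely believed to generalize well. To find them, Foret et al. [1] proposed minimizing the sharpness-aware empirical risk $\max_{\|v\|\le r}F_S(w+v)$. Gradient descent on this objective, called SA-GD, needs an exact maximizer at each step. The practical algorithm, SAM, uses the normalized gradient in its place. For small radius and step size, full-batch SAM reduces the same measure of sharpness as the exact objective [2]. One might therefore expect the two methods to generalize alike.

The closest study of this question is by Schliserman, Vansover-Hager and Koren [3]. They consider smooth convex losses that vanish on a ball of radius $\rho\ge0$. They prove population-risk lower bounds of $\Omega(r^2\eta^2T)$ for SAM when $\rho=0$, and of $\Omega((r-\rho)^2\eta^2T)$ for SA-GD when $r$ sufficiently exceeds $\rho$. Their upper bounds have the same rate for the two methods.

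These lower bounds leave two cases open. They vanish as $\eta\to0$ with the training time $\tau=\eta T$ fixed, so the overfitting could be a discretization effect. They also say nothing when $r\le\rho$. This is the case that motivates sharpness-aware training, since a minimum of the requested flatness then exists.

In this work, we show that the two methods behave differently in both cases. The table gives the worst-case risks for $1\le\tau\le n$, with the smoothness constant and the initial distance normalized to one.

| Method and flatness | Lower bound in [3] | This paper |
|---|---|---|
| SAM, $\rho=0$ | $\Omega(\eta r^2\tau)$ | $\Theta(1/\tau+r^2\tau)$ |
| SA-GD, $\rho=0$ | $\Omega(\eta r^2\tau)$ | $\Theta(1/\tau+r^2+\eta r^2\tau)$ |
| SAM, $r\le\rho\le2r$ | none | $\Theta(\min\{1,\ 1/\tau+r^2\tau\})$ |
| SA-GD, $\rho\ge r$ | none | $O(1/\tau+\eta)$ |

A small step size removes the overfitting of SA-GD and does nothing for SAM. The lower bound on SAM persists even when an $r$-flat minimum exists.

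The obstacle in analyzing SA-GD is that its objective is not an average over examples. Removing one example can move the inner maximizer across the ball and change the gradient by order $r$, regardless of $n$. The *value* of the objective changes only by order $1/n$, and we show that this suffices for stability. For SAM, we construct a loss on which the normalized gradient selects a valley that encodes the training set. SAM then travels along this valley at a speed that does not depend on $\eta$.

Section 2 gives the setting. Section 3 states the main bounds, and Section 4 treats radii inside the flat region. Section 5 explains the proofs, Section 6 reviews related work, and Section 7 concludes. The appendices complete the proofs.

**Related works.** Section 6 compares our results with [3] in more detail and credits the techniques that we use.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

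## 2 Preliminary

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$. For a loss $f(w;z)$ with $w\in\mathbb R^d$, define

$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}f(w;z).$$

We use the assumptions of [3].

**Assumption 1 (Smooth Convex Loss).** For every $z$, the function $f(\cdot;z)$ is non-negative and convex, and its gradient is $1$-Lipschitz.

**Assumption 2 (Flat Realizability).** There is $w^*$ with $\|w^*\|\le1$ such that $f(w;z)=0$ for every $z$ and every $w$ with $\|w-w^*\|\le\rho$.

For $\rho=0$, Assumption 2 is ordinary realizability. It becomes stronger as $\rho$ grows.

**Algorithm 1.** Start from $w_1=0$. For $t=1,\dots,T$:

1. Choose a perturbation by one of two rules.
   - **Option 1 (SAM):** $v_t=r\nabla F_S(w_t)/\|\nabla F_S(w_t)\|$, with $v_t=0$ if the gradient vanishes.
   - **Option 2 (SA-GD):** $v_t\in\arg\max_{\|v\|\le r}F_S(w_t+v)$.
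2. Set $\tilde w_t=w_t+v_t$ and $w_{t+1}=w_t-\eta\nabla F_S(\tilde w_t)$.

Output $\bar w=\frac1T\sum_{t=1}^Tw_t$.

Throughout, we assume

$$0<\eta\le\tfrac14,\qquad \tau:=\eta T\ge1,\qquad 0<r\le2^{-11}.$$

We have not optimized numerical constants. Let $\mathcal R_{\rm SAM}$ and $\mathcal R_{\rm SAGD}$ be the suprema of $\mathbb E F_{\mathcal D}(\bar w)$ over all problems satisfying Assumptions 1 and 2, in any dimension. All our bounds for SA-GD hold for every measurable way of breaking ties.

To treat both options together, call a run **$\varepsilon$-accurate** if its perturbations satisfy $\|v_t\|\le r$ and

$$F_S(w_t+v_t)\ge\max_{\|v\|\le r}F_S(w_t+v)-\varepsilon\qquad\text{for all }t.$$

SA-GD is $0$-accurate. SAM is $r^2/2$-accurate. Indeed, its perturbed value is at least $F_S(w_t)+r\|\nabla F_S(w_t)\|$ by convexity, and the maximum exceeds this quantity by at most $r^2/2$ by smoothness.

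**Remark 1.** For $\beta$-smooth losses and $\|w^*\|\le D$, replace $(\eta,r,\rho)$ by $(\eta\beta,r/D,\rho/D)$ and multiply all risks by $\beta D^2$.

## 3 Population Risk Bounds for SAM and SA-GD

Our upper bound separates the effects of the step size and of the inner maximization error. Define

$$B=1+4(r-\rho)_+^2\tau,\qquad \Delta=\min\{r^2\tau,B\}.$$

**Theorem 3.1.** Under Assumptions 1 and 2, every $\varepsilon$-accurate run satisfies

$$\mathbb E F_{\mathcal D}(\bar w)\le\Big(\frac2\tau+\frac6n+\frac{6\tau}{n^2}\Big)B+24\,\eta\Delta+(4+12\tau)\,\varepsilon .$$

The second term vanishes as $\eta\to0$ with $\tau$ fixed. The third does not, and for SAM it has order $r^2\tau$. The next theorem shows that SAM does incur this cost.

**Theorem 3.2.** Let $\rho\le2^{-10}$, $\tau\ge2^{18}$ and $n\ge1$. There is a problem satisfying Assumptions 1 and 2, in dimension at most $183n$, on which SAM satisfies, for every sample $S$,

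$$F_{\mathcal D}(\bar w)=\Omega\big(\min\{r^2\tau,\ r^2/\rho^2\}\big).$$

Here $r^2/0=\infty$. The same bound holds for the last iterate $w_T$.

Combining these theorems with the further lower bounds of Section 5.3 determines both rates.

**Theorem 3.3.** Let $\tau\le n$.

(i) If $\rho\le2r$, then

$$\min\{\mathcal R_{\rm SAM},1\}=\Theta\Big(\min\Big\{\frac1\tau+r^2\tau,\ 1\Big\}\Big).$$

For $\rho=0$, the truncation at $1$ can be dropped on both sides.

(ii) If $\rho\le r/4$, then

$$\mathcal R_{\rm SAGD}=\Theta\Big(\frac1\tau+r^2+\eta r^2\tau\Big).$$

Both lower bounds also hold for $\tau>n$.

The best training time for SAM is of order $\min\{n,1/r\}$. SA-GD can use $\tau=n$ and $\eta=1/(4n)$. This gives a quadratic separation in the radius.

**Corollary 3.4.** Let $\rho\le r/4$. Over all choices of $\eta$ and $T$ with $\tau\le n$,

$$\inf\mathcal R_{\rm SAM}=\Theta\Big(r+\frac1n\Big),\qquad \inf\mathcal R_{\rm SAGD}=\Theta\Big(r^2+\frac1n\Big).$$

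## 4 Bounds for Radii Inside the Flat Region

When $r\le\rho$, we have $B=1$, and the term $r^2$ disappears from the bound for SA-GD.

**Corollary 4.1.** Let $\rho\ge r$, $\eta=1/(4n)$ and $T=4n^2$. Then SA-GD satisfies

$$\mathbb E F_{\mathcal D}(\bar w)\le\frac{20}n,\qquad \max_{\|v\|\le r}F_S(\bar w+v)\le\frac1{2n}.$$

If also $\rho\le2r$, then $\mathcal R_{\rm SAM}=\Omega(1)$ for these parameters whenever $n\ge r^{-2}$, and $\mathcal R_{\rm SAM}=\Omega(r)$ for every choice of $\eta$, $T$ and $n$.

Thus SA-GD finds an approximately flat minimum and attains the rate of plain gradient descent [4, 5], with a radius that does not shrink with $n$. For $\rho\le1/2$, no learner improves on the order $1/n$: in one dimension, an example of probability $1/(2n)$ may be the only one that distinguishes $w^*=1$ from $w^*=-1$.

The step size in Corollary 4.1 decreases with $n$. The next theorem identifies, up to a constant factor, the fixed step sizes for which the risk can still tend to zero.

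**Theorem 4.2.** Let $\rho=2r$.

(i) If $\eta\le r^2/16$, then

$$\mathcal R_{\rm SAGD}\le\frac{16}{r^2\tau}+\exp\Big(-\frac{r^2n}{16\tau}\Big).$$

(ii) If $\eta\ge2^{16}r^2$ and $\tau\ge r^{-2}$, then $\mathcal R_{\rm SAGD}=\Omega(\eta)$ for every $n$. If also $\tau\le n$, then $\mathcal R_{\rm SAGD}=\Theta(\eta)$.

Below the threshold, taking $\tau$ close to $r^2n/(16\log n)$ gives risk $O(\log n/(r^4n))$ for large $n$. Here flatness helps generalization directly. Discretization separates runs on similar samples by about $\sqrt\eta$, and the sharpness-aware objective controls the loss under any displacement smaller than $r$.

## 5 Proof Strategy and Discussion

We first bound the cumulative loss, then use it to control the distance between runs on neighboring samples, and finally convert this distance into a risk bound. This scheme comes from on-average model stability [6, 4], and was applied to SAM in [7]. Lemma 5.2 is the step that distinguishes the two algorithms.

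### 5.1 Properties of the Perturbed Gradient

Every non-negative, convex, $1$-smooth function $\varphi$ satisfies the following standard inequalities [8]:

$$\|\nabla\varphi(a)\|^2\le2\varphi(a),\qquad \varphi(a)\le2\varphi(b)+\|a-b\|^2,\tag{5.1}$$

$$\varphi(b)\ge\varphi(a)+\langle\nabla\varphi(a),b-a\rangle+\tfrac12\|\nabla\varphi(a)-\nabla\varphi(b)\|^2.\tag{5.2}$$

We need both to remove and to add examples. Fix $m\le2n$ examples, write $f_i=f(\cdot;z_i)$, and let $I\subseteq[m]$ satisfy $m-|I|\le n$. Set

$$H=\frac1n\sum_{i\notin I}f_i,\qquad h=\frac1n\sum_{i\in I}f_i,\qquad G=H+h.$$

Note that $H$ is $1$-smooth. A run on $G$ or $H$ means Algorithm 1 with that function in place of $F_S$. The first lemma is a version of the regret bound in [3], and is proved in Appendix A.

**Lemma 5.1 (Convergence Bound).** Any run on $G$ with $\|v_s\|\le r$ for all $s$ satisfies, for $0\le t\le T$,

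$$\|w_{t+1}-w^*\|^2+\frac{2\eta}n\sum_{s=1}^t\sum_{i=1}^m\Big(f_i(\tilde w_s)+(\rho-r)_+\|\nabla f_i(\tilde w_s)\|\Big)\le B.$$

The same holds for a run on $H$, with the sum restricted to $i\notin I$.

The second lemma shows that gradients at perturbed points remain almost monotone, even if the two perturbations are far apart.

**Lemma 5.2.** Fix $w,w'$. Let $v$ maximize $G(w+\cdot)$ over the ball of radius $r$ up to error $\varepsilon$, and let $v'$ maximize $H(w'+\cdot)$ over that ball exactly. Put $\delta=w-w'$ and $p=\nabla H(w+v)-\nabla H(w'+v')$. Then

$$\langle p,\delta\rangle\ge-\varepsilon-h(w+v),\tag{5.3}$$

$$\langle p,\delta\rangle\ge\|p\|^2-2r\|p\|.\tag{5.4}$$

*Proof.* Convexity and the optimality of $v'$ give

$$\langle\nabla H(w+v),\delta\rangle\ge H(w+v)-H(w'+v)\ge H(w+v)-H(w'+v').$$

Since $H(w+v')\le G(w+v')\le G(w+v)+\varepsilon$, convexity also gives

$$-\langle\nabla H(w'+v'),\delta\rangle\ge H(w'+v')-H(w+v')\ge H(w'+v')-G(w+v)-\varepsilon.$$

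Adding these proves (5.3). Applying (5.2) in both directions gives $\langle p,\delta+v-v'\rangle\ge\|p\|^2$, which implies (5.4). ∎

Inequality (5.4) holds for arbitrary perturbations in the ball and permits an error of order $r^2$. Inequality (5.3) replaces that error by $\varepsilon$ plus the loss contributed by the examples in $I$.

### 5.2 Proof of Theorem 3.1

**Proposition 5.3 (Stability Bound).** Let $(w_t)$ be an $\varepsilon$-accurate run on $G$, and let $(w_t')$ be a run of SA-GD on $H$. Then

$$\max_{t\le T}\|w_t-w_t'\|\le\Big(2\varepsilon\tau+4\eta\Delta+2\eta\sum_{t=1}^Th(\tilde w_t)\Big)^{1/2}+\eta\sum_{t=1}^T\|\nabla h(\tilde w_t)\|.$$

*Proof.* Define $\delta_t,p_t$ as in Lemma 5.2, so that $\delta_{t+1}=\delta_t-\eta p_t-\eta\nabla h(\tilde w_t)$. Combining (5.3) with weight $1-\eta$ and (5.4) with weight $\eta$ gives

$$\|\delta_t-\eta p_t\|^2\le\|\delta_t\|^2+2\eta\big(\varepsilon+h(\tilde w_t)\big)+\eta^2\big(4r\|p_t\|-\|p_t\|^2\big).$$

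The last term is at most $4\eta^2r^2$. Using (5.3) alone gives the same inequality with last term $\eta^2\|p_t\|^2$. Hence $\|\delta_{t+1}\|\le(\|\delta_t\|^2+a_t)^{1/2}+b_t$, where

$$a_t=2\eta\big(\varepsilon+h(\tilde w_t)\big)+\eta^2\min\{4r^2,\|p_t\|^2\},\qquad b_t=\eta\|\nabla h(\tilde w_t)\|.$$

Since $\delta_1=0$, induction gives $\|\delta_{t+1}\|\le(\sum_{s\le t}a_s)^{1/2}+\sum_{s\le t}b_s$. By (5.1) and Lemma 5.1,

$$\eta\sum_t\|p_t\|^2\le4\eta\sum_t\big(G(\tilde w_t)+H(\tilde w_t')\big)\le4B.$$

Therefore $\eta^2\sum_t\min\{4r^2,\|p_t\|^2\}\le4\eta\Delta$, which proves the claim. ∎

To prove Theorem 3.1, take $m=n$ and $I=\{i\}$. Let $(w_t^{(i)})$ be the run of SA-GD on $H$ that always picks the lexicographically smallest maximizer. This run is independent of $z_i$.

Put $X_i=\frac\eta n\sum_tf_i(\tilde w_t)$. Lemma 5.1 gives $\sum_iX_i\le B/2$. By Cauchy–Schwarz and (5.1),

$$\Big(\eta\sum_t\|\nabla h(\tilde w_t)\|\Big)^2\le\frac{2\tau}nX_i.$$

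Squaring the bound of Proposition 5.3 and averaging over $i$ now gives

$$\frac1n\sum_{i=1}^n\|w_t-w_t^{(i)}\|^2\le4\varepsilon\tau+8\eta\Delta+2\Big(\frac1n+\frac\tau{n^2}\Big)B.\tag{5.5}$$

By independence, $\mathbb E F_{\mathcal D}(w_t^{(i)})=\mathbb E f(w_t^{(i)};z_i)$. Applying (5.1) before and after this identity yields

$$\mathbb E F_{\mathcal D}(w_t)\le4\,\mathbb E f(w_t;z_i)+3\,\mathbb E\|w_t-w_t^{(i)}\|^2.\tag{5.6}$$

Accuracy gives $F_S(w_t)\le F_S(\tilde w_t)+\varepsilon$, so Lemma 5.1 implies $\frac1T\sum_tF_S(w_t)\le B/(2\tau)+\varepsilon$. Average (5.6) over $i$ and $t$, insert (5.5), and use the convexity of $F_{\mathcal D}$. This proves Theorem 3.1. ∎

### 5.3 Lower Bounds and Their Consequences

The problem in Theorem 3.2 has one valley for each possible set $A$ of observed examples. The first normalized gradient identifies $A$, and the first update enters its valley. A very small gradient then points across the valley. Normalization turns it into a perturbation of length $r$, which reaches a much steeper wall.

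SAM bounces between the two walls, and their slight tilt moves it along the valley. When $\rho=0$, a tilt of $\tau^{-1/2}$ produces a displacement of order $r\sqrt\tau$. Every unobserved example penalizes this displacement. Appendix B computes the trajectory exactly.

The remaining lower bounds are proved in Appendix C.

**Proposition 5.4.** For every $n$:

(a) if $\rho\le1/2$, both $\mathcal R_{\rm SAM}$ and $\mathcal R_{\rm SAGD}$ are at least $1/(32\tau)$;

(b) if $\rho\le r/4$, then $\mathcal R_{\rm SAGD}\ge r^2/1250$;

(c) if $\rho\le r/2$, then $\mathcal R_{\rm SAGD}\ge2^{-13}\eta r^2\tau-2r^2$;

(d) if $\rho\le2r$, then $\mathcal R_{\rm SAGD}\ge2^{-14}\eta\min\{r^2\tau,1\}-2r^2$.

*Proof of Theorem 3.3.* For the upper bounds, apply Theorem 3.1 with $\varepsilon=r^2/2$ or $\varepsilon=0$, using $B\le1+4r^2\tau$ and $\tau\le n$. The lower bound in (i) follows from (a) when $\tau<2^{18}$, and from (a) together with Theorem 3.2 otherwise. For (ii), parts (b) and (c) give $2^{-13}\eta r^2\tau\le2501\,\mathcal R_{\rm SAGD}$. Combine this with (a) and (b). ∎

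*Proof of Corollary 4.1.* The first bound is Theorem 3.1 with $B=1$, $\tau=n$ and $\varepsilon=0$. The second follows from Lemma 5.1 and the convexity of the sharpness-aware objective. The claims about SAM follow from the lower bound in Theorem 3.3(i) and from $1/\tau+r^2\tau\ge2r$. ∎

*Proof of Theorem 4.2(ii).* Part (d) gives the lower bound $2^{-15}\eta$. For $\tau\le n$, Theorem 3.1 gives the upper bound $14/\tau+24\eta=O(\eta)$. ∎

Part (i) of Theorem 4.2 is proved in Appendix A.

## 6 Related works

### 6.1 Sharpness-Aware Minimization

**Dynamics and convergence.** Bartlett, Long and Bousquet [9] showed that SAM bounces across ravines and drifts toward wider regions. Our lower bound makes the direction of such a drift depend on the sample. Dai, Ahn and Sra [10] showed that normalization sustains movement along minima. Convergence at a fixed radius is studied in [11, 12].

**Generalization.** The PAC-Bayesian bound in [1] depends on the dimension. Chen et al. [13] proved an advantage of SAM over SGD in a specific data model. Sun and Lin [7] used leave-one-out stability and cumulative losses to analyze SAM on shallow networks, with a radius that decreases with $T$.

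The setting and the name SA-GD are from [3]. The summary of results there gives the additional term in the upper bounds as $O(r^2\eta^2T)$ for both methods. This agrees with our results when $\eta$ is of constant order. Theorem 3.2 shows that for small $\eta$, a term valid for SAM must have order $r^2\eta T$. The smaller order therefore requires an argument specific to exact maximization, which Lemma 5.2 supplies.

Proposition 5.4(c) recovers the order of the SA-GD lower bound in [3], and uses their idea of moving one fresh coordinate per step. Part (d) extends that idea to radii inside the flat region.

### 6.2 Generalization in Stochastic Convex Optimization

**Algorithmic stability.** Hardt, Recht and Singer [14] analyzed the stability of gradient methods on smooth losses. Refinements through the training loss appear in [6, 4, 5]. For non-smooth losses, Bassily et al. [15] used monotonicity to obtain a term of order $\eta\sqrt T$ in the distance between runs. Our discretization term has the same origin. Their argument requires the objective to be an average over examples. In its place, (5.3) adapts the classical approximate monotonicity of $\varepsilon$-subgradients.

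**Lower bounds.** Penalizing directions missed by the sample goes back to [16], and was used against full-batch gradient descent in [17]. We take the use of nearly orthogonal vectors from Feldman [18], and the idea of encoding the sample in the trajectory from [19, 20]. The lower bounds for gradient descent in [17, 19, 20] rely on non-smooth losses. Our losses are smooth, and the instability comes from the normalization.

## 7 Conclusion

We determined the worst-case population risks of SAM and SA-GD on realizable smooth convex problems. Exact sharpness minimization with small steps is stable, and it attains the optimal rate when a sufficiently flat minimum exists. Replacing the maximizer by a normalized gradient introduces overfitting that small steps do not remove.

The results have several limitations.

- The matching upper bounds assume $\eta T\le n$.
- We do not determine the exact rate of SAM when $\rho\gg r$, or that of SA-GD throughout the range $\rho>r/4$.
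- The hard problem for SAM has very small gradients, and our proof assumes that no constant is added to the normalizing denominator.
- Exact inner maximization is generally expensive. Theorem 3.1 shows that accuracy $O(n^{-2})$ suffices for the optimal rate when $r\le\rho$. Whether an efficient ascent rule can give both guarantees of Corollary 4.1 remains open.

## Appendix A. Omitted Proofs of the Upper Bounds

### A.1 Proof of Lemma 5.1

Write $g_i=\nabla f_i(\tilde w_t)$. If $g_i\ne0$, the point $w^*+\rho g_i/\|g_i\|$ is a global minimizer of $f_i$. Apply (5.2) with this point as $b$ and with $a=\tilde w_t$. Since $\|v_t\|\le r$,

$$\langle g_i,w_t-w^*\rangle\ge f_i(\tilde w_t)+\tfrac12\|g_i\|^2+(\rho-r)\|g_i\|.$$

This also holds if $g_i=0$, because then $f_i(\tilde w_t)=0$. As $m\le2n$, we have $\|\frac1n\sum_ig_i\|^2\le\frac2n\sum_i\|g_i\|^2$. Thus

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\frac\eta n\sum_{i=1}^m\Big(2f_i(\tilde w_t)+(1-2\eta)\|g_i\|^2+2(\rho-r)\|g_i\|\Big).$$

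Now use $1-2\eta\ge1/2$ and $\frac12x^2-2(r-\rho)_+x\ge-2(r-\rho)_+^2$, and sum over $t$. The proof for $H$ is identical. ∎

### A.2 Proof of Theorem 4.2(i)

Here $B=1$. By Lemma 5.1, all iterates and perturbed points are within distance $1$ of the ball on which the losses vanish. At these points every loss is at most $1/2$, and every gradient has norm at most $1$.

If $r^2n<16$, the claimed bound is at least $16/\tau+e^{-1/\tau}\ge1$, and there is nothing to prove. Otherwise let

$$k=\lfloor r^2n/16\rfloor\ge r^2n/32.$$

Draw $k$ further examples, and set $m=n+k$ and $I=\{n+1,\dots,n+k\}$. Then $H=F_S$. Denote the given run on $F_S$ by $(w_t')$. Let $(w_t)$ be the run of SA-GD on $G$ with lexicographic tie-breaking, and define

$$Y_i=\frac\eta n\sum_{t=1}^T\Big(f_i(\tilde w_t)+r\|\nabla f_i(\tilde w_t)\|\Big),\qquad Y=\sum_{i\in I}Y_i.$$

We have $0\le Y_i\le\tau/n$. Since $\rho-r=r$, Lemma 5.1 gives $\sum_{i=1}^mY_i\le1/2$.

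The run $(w_t)$ depends on the examples only through $G$, so the $Y_i$ are exchangeable. Given their multiset, $Y$ is a sum of $k$ draws without replacement, with mean at most $r^2/32$. The moment generating function of such a sum is at most that of the corresponding sum with replacement [21, Theorem 4]. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain

$$\Pr\Big(Y>\frac{r^2}8\Big)\le\exp\Big(-\frac n\tau\Big(\frac{r^2}8-\frac{(e-1)r^2}{32}\Big)\Big)\le\exp\Big(-\frac{r^2n}{16\tau}\Big).$$

On the event $Y\le r^2/8$, Proposition 5.3 gives

$$\|w_t-w_t'\|\le(4\eta+2Y)^{1/2}+Y/r\le r/\sqrt2+r/8<r.$$

So $w_t'$ lies in the ball over which $\tilde w_t$ maximizes $G$. Consequently,

$$\frac1T\sum_{t=1}^T\frac1k\sum_{i\in I}f_i(w_t')\le\frac nk\cdot\frac1T\sum_{t=1}^TG(\tilde w_t)\le\frac n{2k\tau}\le\frac{16}{r^2\tau}.$$

Outside this event, the left side is at most $1/2$. The added examples are independent of $(w_t')$, so the expectation of the left side is $\frac1T\sum_t\mathbb EF_{\mathcal D}(w_t')$. Convexity completes the proof. ∎

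## Appendix B. Proof of Theorem 3.2

### B.1 Smooth Losses from Affine Pieces

Take finitely many affine functions $\ell_k$, called *pieces*, with gradients $a_k$. Suppose that one of them is identically zero. Their *envelope* is the Moreau envelope [22] of their maximum:

$$M(w)=\min_{w'}\Big\{\max_k\ell_k(w')+\tfrac12\|w-w'\|^2\Big\}.$$

It is convex and $1$-smooth, and $0\le M\le\max_k\ell_k$. Exchanging the minimum and the maximum gives

$$M(w)=\max_{p}\Big\{\sum_kp_k\ell_k(w)-\tfrac12\Big\|\sum_kp_ka_k\Big\|^2\Big\},\tag{B.1}$$

where $p$ ranges over probability vectors. We use three consequences.

- **(E1)** $M\ge\ell_k-\frac12\|a_k\|^2$ for every $k$.
- **(E2)** $\nabla M(w)=\sum_kp_ka_k$ for every maximizer $p$ in (B.1), because the corresponding affine minorant touches $M$ at $w$.
- **(E3)** If $\ell_k$ is a largest piece at $w-a_k$, then $\nabla M(w)=a_k$. Indeed, choosing $w'=w-a_k$ shows that (E1) is an equality at $w$, and (E2) applies.

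### B.2 The Construction

Let $N=2n$, and let $\mathcal D$ be uniform on $[N]$. With $K=45N$, choose unit vectors $c_A\in\mathbb R^K$, indexed by $A\subseteq[N]$, such that

$$|\langle c_A,c_{A'}\rangle|\le\tfrac14\qquad(A\ne A').$$

Normalized random sign vectors fail to have this property with probability at most $4^Ne^{-K/32}<1$, so such vectors exist. Define also

$$b_A=\frac1{4\sqrt N}\Big(\mathbf 1_A-\frac{|A|}{2nN}\mathbf 1\Big)\in\mathbb R^N,\qquad\text{so that}\quad \|b_A\|\le\tfrac12.$$

Let $\hat p$ be the frequency vector of a sample, and let $A$ be its support. Then $A$ is the unique maximizer of $A'\mapsto\langle b_{A'},\hat p\rangle$, and the maximum is positive. To see this, note that the score is proportional to $\hat p(A')-|A'|/(2nN)$. This is at least $1-1/(2n)$ at $A$, is smaller on proper supersets of $A$, and is at most $1-1/n$ on all other sets.

Set

$$\lambda=\max\{2\rho,\tau^{-1/2}\}\le2^{-9},\qquad L=\frac r{16\lambda^2\tau}\le\frac r{16},\qquad \Lambda=\lambda\tau L=\frac r{16\lambda}\ge32r.$$

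Write $w=(s,u,x,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^K\times\mathbb R^K$, and let $w^*=(1,0,0,0)$. The dimension is $182n+1$. Let $f(\cdot;z)$ be the envelope of $0$ and the following pieces, where $A$ ranges over the subsets of $[N]$ and $\sigma\in\{\pm1\}$:

$$\begin{aligned}
P_{A,\sigma}&=L\,\big[\sigma\langle c_A,y\rangle-\lambda\langle c_A,x\rangle-\lambda s-r/2\big],\\
V_A&=\tfrac\Lambda{20}\,\big[\langle c_A,x\rangle-s/2-r\big]\qquad\text{(included only if }z\notin A),\\
R_A&=\varepsilon_1\big[\langle b_A,u\rangle-\lambda\langle c_A,y\rangle-\langle c_A,x\rangle-s\big],\\
Q_{A,\sigma}&=\varepsilon_2\big[\sigma\langle c_A,y\rangle+\lambda\langle c_A,x\rangle-\lambda s\big],\\
E_z&=\varepsilon_3\big[u_z-s+1/2\big].
\end{aligned}$$

The positive weights $\varepsilon_1\le L$, $\varepsilon_2$ and $\varepsilon_3<1/4$ are chosen below. The pieces $E$ encode the sample and the pieces $R$ decode it. The pieces $Q$ direct the perturbation, the pieces $P$ form the walls, and the pieces $V$ penalize the drift.

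Each bracket has a gradient of norm at most $2$, and its value at $w^*$ is at most $-\lambda\le-2\rho$. All pieces are therefore non-positive within distance $\rho$ of $w^*$. Hence Assumptions 1 and 2 hold.

### B.3 The Trajectory

Fix a sample with support $A$, and put $\kappa=\eta\varepsilon_1$. We claim that for $2\le t\le T$,

$$w_t=(s_t,\,-\kappa b_A,\,s_tc_A,\,y_tc_A),\qquad s_t=\kappa+\lambda\eta L(t-2),\qquad y_t=\begin{cases}\lambda\kappa,&t\text{ even},\\ \lambda\kappa-\eta L,&t\text{ odd}.\end{cases}\tag{B.2}$$

The sign of $y_t$ is $\sigma_t=(-1)^t$, and

$$0<|y_t|\le r/64,\qquad \lambda|y_t|\le s_t,\qquad \lambda s_t\le r/15.$$

We compare the pieces at four kinds of points, and then choose the weights. Every training example $z$ belongs to $A$, so its loss contains $V_{A'}$ only for sets $A'\ne A$.

**1. The initial point.** Let $e_z$ be the $z$-th unit vector. At $-\nabla E_z=\varepsilon_3(1,-e_z,0,0)$, the piece $E_z$ is positive and all other nonzero pieces are negative. By (E3),

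$$\nabla F_S(0)=\varepsilon_3(-1,\hat p,0,0).$$

Thus $\tilde w_1=\theta(-1,\hat p,0,0)$ with $\theta=r/\sqrt{1+\|\hat p\|^2}$. This point does not depend on the weights.

**2. The first perturbed point.** At $\tilde w_1$, the brackets of $P$ and $V$ equal $\lambda\theta-r/2$ and $\theta/2-r$, and both are negative. The bracket of $R_{A'}$ is $\theta(\langle b_{A'},\hat p\rangle+1)$. It is positive and uniquely largest for $A'=A$.

**3. The later iterates.** At the point $w_t$ in (B.2):

- every $P$-bracket is at most $|y_t|-r/2<0$;
- every available $V$-bracket is at most $-s_t/4-r<0$;
- the bracket of $R_{A'}$ equals
$$-\kappa\langle b_{A'},b_A\rangle-\langle c_{A'},c_A\rangle(\lambda y_t+s_t)-s_t\le\kappa/4+s_t/2-s_t<0;$$
- the bracket of $Q_{A,\sigma_t}$ equals $|y_t|>0$, and every other $Q$-bracket is at most $|y_t|/4$.

The vector of length $r$ in the direction of $\nabla Q_{A,\sigma_t}$ is

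$$v_t=r'(-\lambda,0,\lambda c_A,\sigma_tc_A),\qquad r'=\frac r{\sqrt{1+2\lambda^2}}\in[0.99r,r].$$

**4. The later perturbed points.** We have

$$w_t+v_t-\nabla P_{A,\sigma_t}=(s',\,-\kappa b_A,\,\xi c_A,\,\sigma_t\zeta c_A),$$

where

$$s'=s_t-\lambda r'+\lambda L,\qquad \xi=s_t+\lambda r'+\lambda L,\qquad \zeta=|y_t|+r'-L.$$

These satisfy $\zeta\ge0.9r$, $0\le\lambda\xi\le r/10$ and $\lambda|s'|\le r/10$. So the bracket of $P_{A,\sigma_t}$ at this point is

$$\zeta-\lambda\xi-\lambda s'-r/2\ge r/5.$$

In any other $P$-bracket, the quantity $\zeta-\lambda\xi$ is replaced by one that is at most $(\zeta+\lambda\xi)/4$, which is smaller. Every available $V$-bracket is at most $\xi/4-s'/2-r<0$.

**Choice of the weights.** There are finitely many samples and time steps. The following choices can therefore be made for all of them at once.

First choose $\varepsilon_1\le L$ so small that the strict comparisons in item 2 persist at $\tilde w_1-\nabla R_A$, and that all $R$-pieces are below $Lr/5$ at the points of item 4. The latter is possible because those points stay bounded as $\varepsilon_1\to0$. This fixes the points in (B.2).

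Next choose $\varepsilon_2$ so small that the strict comparisons in item 3 persist at $w_t-\nabla Q_{A,\sigma_t}$. Require also that all $Q$-pieces are below $R_A$ at $\tilde w_1-\nabla R_A$, and below $Lr/5$ at the points of item 4.

Finally choose $\varepsilon_3$ so small that every $E_z$ is below the positive winning piece at each of these three kinds of shifted points. Item 1 holds for all these choices.

Property (E3) now applies to every training loss, and gives

$$\nabla F_S(\tilde w_1)=\nabla R_A,\qquad \nabla F_S(w_t)=\nabla Q_{A,\sigma_t},\qquad \nabla F_S(w_t+v_t)=\nabla P_{A,\sigma_t}\quad(t\ge2).$$

The updates of SAM are therefore

$$w_2=\kappa(1,-b_A,c_A,\lambda c_A),\qquad w_{t+1}=w_t+\eta L(\lambda,0,\lambda c_A,-\sigma_tc_A).$$

This proves (B.2) by induction.

### B.4 The Population Risk

The averaged iterate has $\bar x=\bar s\,c_A$. Since $T\ge4$,

$$\bar s\ge\lambda\eta L\,\frac{(T-1)(T-2)}{2T}\ge\frac{3\Lambda}{16}.$$

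For $z\notin A$, the loss contains $V_A$. By (E1) and $r\le\Lambda/32$,

$$f(\bar w;z)\ge\frac\Lambda{20}\Big(\frac{\bar s}2-r\Big)-\frac58\Big(\frac\Lambda{20}\Big)^2\ge\frac{\Lambda^2}{640}.$$

At least half of $[N]$ lies outside $A$. Hence

$$F_{\mathcal D}(\bar w)\ge\frac{\Lambda^2}{1280}=\Omega\big(\min\{r^2\tau,r^2/\rho^2\}\big).$$

The same argument applies to $w_T$, since $s_T\ge\bar s$. ∎

## Appendix C. Proof of Proposition 5.4

### C.1 Parts (a) and (b)

For (a), take $d=1$, $w^*=1$ and $L=1/(4\tau)$. Let every loss be the envelope of $0$ and $L(1/2-w)$. Its derivative has magnitude at most $L$, so $\bar w\le1/4$ for any perturbations. By (E1), the risk is at least $L/4-L^2/2\ge1/(32\tau)$.

For (b), take $d=1$ and $w^*=r/2$. Let every loss be

$$f(w)=\tfrac12(w-3r/4)_+^2+\tfrac1{50}(r/4-w)_+^2.$$

This function is $1$-smooth and vanishes within distance $r/4$ of $w^*$. We show by induction that $w_t\le r/80$.

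If $0<w_t\le r/80$, then

$$f(w_t+r)=\tfrac12(w_t+r/4)^2>\tfrac1{50}(5r/4-w_t)^2=f(w_t-r).$$

The maximizer is then $v_t=r$, and the iterate decreases. If $w_t\le0$, every perturbation gives

$$w_{t+1}\le w_t+\frac\eta{25}\Big(\frac{5r}4-w_t\Big)\le\frac r{80}.$$

Thus $\bar w\le r/80$, and $f(\bar w)\ge\frac1{50}(r/5)^2$. ∎

### C.2 Parts (c) and (d)

For (c), set $\mu=0$ and $J=\lfloor T/2\rfloor$. For (d), set $\mu=2r$ and $J=\min\{\lfloor T/2\rfloor,\lfloor1/(\eta\mu^2)\rfloor\}$. In both cases let $L=r/8$ and $L'=L\sqrt{1+\mu^2}\le r/4$.

Let $\mathcal D$ be uniform on $[2n]$. Write $w=(s,x)$, where $x$ has one coordinate for each pair $k=(A,j)$ with $A\subset[2n]$, $|A|=n$ and $j\in[J]$. Let $M_z$ be the envelope of $0$ and the pieces

$$\ell_k(w)=L(x_k-\mu s-r/2),\qquad k=(A,j),\quad z\in A.$$

Let $x^{(z)}$ collect the coordinates with $z\notin A$, and define

$$f(w;z)=M_z(w)+\tfrac12\big(\|x^{(z)}\|-2r\big)_+^2.$$

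The two summands are convex and $1$-smooth, and they depend on disjoint coordinates. So Assumption 1 holds. Assumption 2 holds with $w^*=(1,0)$, because in both cases $\rho\le2r$ and $\rho\sqrt{1+\mu^2}\le\mu+r/2$.

Call $k=(A,j)$ *compatible* if $A$ contains every training example. We claim that each of the first $J$ steps changes one compatible coordinate from $0$ to $-\eta L$, increases $s$ by $\eta L\mu$, and changes nothing else.

Suppose this holds before step $t\le J$, and write $w_t=(s,x)$. Then $x\le0$, $0\le\mu s\le r/8$, and some compatible coordinate is still zero. For every training example $z$ we have $x^{(z)}=0$, so the second summand of its loss vanishes on the entire perturbation ball.

Consider (B.1) for $M_z(w_t+v)$ with $\|v\|\le r$. Let $\pi$ be the total weight on the nonzero pieces, and let $a=\sum_kp_ka_k$. Since $\|a\|\le\pi L'<r$, the expression being maximized is at most

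$$-\pi L(\mu s+r/2)+r\|a\|-\tfrac12\|a\|^2\le\phi(\pi),$$

where

$$\phi(\pi)=\pi\big(rL'-L(\mu s+r/2)\big)-\tfrac12\pi^2L'^2.$$

On $[0,1]$ we have $\phi'\ge L'(r-5r/8-r/4)>0$. Hence $M_z(w_t+v)\le\phi(1)$.

Equality requires $\pi=1$ and $\|a\|=L'$. The vectors $a_k$ are distinct and have norm $L'$, so $p$ must be concentrated on a single index $k=(A,j)$ with $z\in A$. Equality further requires $x_k=0$ and $v=ra_k/L'$.

Any compatible $k$ with $x_k=0$ gives equality for all training examples at once. So every maximizer $v$ of $F_S(w_t+\cdot)$ gives equality for each of them. As $v$ determines $k$, this index is compatible and has $x_k=0$. By (E2), $\nabla F_S(w_t+v)=a_k$. This proves the claim.

Compatible coordinates never increase at later steps. They do not occur in the second summand of any training loss, and the corresponding partial derivatives of $M_z$ are non-negative by (E2). Since $J\le T/2$, at least $J$ coordinates of $\bar x$ are at most $-\eta L/2$.

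Each such coordinate belongs to $\bar x^{(z)}$ for exactly half of the examples $z$. Therefore $\mathbb E_z\|\bar x^{(z)}\|^2\ge J\eta^2L^2/8$. Using $(q-2r)_+^2\ge q^2/2-4r^2$ for $q\ge0$, we conclude that

$$F_{\mathcal D}(\bar w)\ge\frac{J\eta^2L^2}{32}-2r^2=2^{-11}J\eta^2r^2-2r^2.$$

In case (c), $J\ge T/4$. In case (d), $J\ge\frac18\min\{T,1/(\eta r^2)\}$. Substituting proves both parts. ∎
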